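# A Rotation-Equivariant Repeated Median Line Estimator and Its High-Precision Computation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel's repeated median line withstands almost 50% outliers, but it depends on which direction is called vertical. Matoušek, Mount, and Netanyahu computed it in $O(n\log n)$ expected time and asked whether estimators that respect rotations can be handled as well. We construct such an estimator by replacing every median with a conformal barycenter. For $n$ points in $\mathbb R^d$ and $1\le k<d$, it produces a matrix whose top $k$ eigenvectors give the direction of a $k$-flat. The matrix commutes with all similarity transformations, and it is analytic in the data for $n\ge k+3$ points in general position. A flat containing more than $(n+k)/2$ of the points, in general position within it, is recovered exactly. For fixed $d$ and $L$-bit integer coordinates, we compute the matrix deterministically to $b$ bits in $n^k(L+b+\log n)^{O(1)}$ bit operations. For lines this is near-linear in $n$ in every fixed dimension. For distinct points in the plane, apart from one degenerate type of configuration, the matrix commutes with all *affine* transformations. It also yields a planar regression line with the optimal breakdown point $\lfloor n/2\rfloor/n$.

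**Key Words.** Repeated median estimator, Line fitting, Equivariance, Conformal barycenter, $\varepsilon$-Nets, Computational geometry.

## 1. Introduction

When a line is fitted to points taken from an image, no coordinate plays the role of a response, and turning the image should simply turn the line. An estimator with this property is *rotation equivariant*. It should also be robust. Robustness is commonly measured by the *breakdown point*, the smallest fraction of the data whose replacement can carry the estimate beyond all bounds [19]. Finally, the estimator should be fast to compute and should not jump when the data move slightly. The standard estimators meet only some of these demands.

**RM estimator:** Siegel's *repeated median* [20] takes the median slope seen from each data point, and then the median of these $n$ values. Its breakdown point is 50%. Matoušek, Mount, and Netanyahu [14] compute it in $O(n\log n)$ expected time, and the version for hyperplanes in $\mathbb R^d$ takes roughly $n^{d-1}$ time [16]. It is not rotation equivariant. Directions form a circle, and taking a median requires cutting the circle somewhere. The equivariant Passing–Bablok estimator also has a quasilinear algorithm [17], but it treats the two axes symmetrically without respecting rotations.

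**LMS estimator:** Rousseeuw's *least median of squares* [18] has a 50% breakdown point, and it becomes rotation equivariant if residuals are measured perpendicularly. Exact algorithms take roughly $n^d$ time [7], [8], which is quadratic in the plane. Faster algorithms approximate the width of the optimal slab [8], but they need not approximate its position. That position can jump under arbitrarily small changes of the data (see [12]).

**Tyler and Dümbgen estimators:** Tyler's estimator [21] fits an ellipse to the directions of the data as seen from a given center. Dümbgen [4] dispenses with the center by using all pairwise directions. The result is smooth and affine equivariant, but its breakdown point in the plane is only about 29.3% [6].

The closing question of [14] asks for an extension of that work to estimators that respect rotations. One could let the data choose a coordinate frame and then apply the RM estimator, but the fit would depend on that rule and could inherit its discontinuities. We give a repeated median that involves no frame at all. In the plane it applies Tyler's estimator at every data point, and then once more to the $n$ resulting ellipses. It is thus related to Dümbgen's estimator as Siegel's is to the median of all pairwise slopes.

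The definition extends to $k$-flats in $\mathbb R^d$. Since directions range over a compact set, we express its robustness by an exact fit property and by an error bound. The bound holds whenever a well-spread majority of the points lies near a flat. In the plane we also obtain affine equivariance, the optimal regression breakdown point, and consistency at elliptical densities.

Direct evaluation involves about $n^{k+1}$ tuples of points. Our main result is that, for fixed $d$ and $L$-bit integer input, $b$ bits of the estimate can be found in $n^k(L+b+\log n)^{O(1)}$ time. The difficulty is already present for lines. Each of the $n$ inner problems is a sum of about $n$ terms, whose kernel may be sharply peaked along a line of its own. We show that a sharp kernel needs to be evaluated only if its peak contains a constant fraction of the points. The peak then contains a point of a fixed $\varepsilon$-net [11], and a single table of moments per net point serves all the inner problems.

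Several ingredients are known. For data on a sphere, our median is the conformal barycenter of Douady and Earle [3]. On the circle it is equivalent to Tyler's estimator and to the Cauchy maximum likelihood estimator, whose Möbius equivariance was studied by McCullagh [15]. See [1] for the convexity behind Lemma 2.1, [5] for Tyler's estimator with matrix-valued data, and [2] for the computation of a single barycenter. Summation by moments comes from the fast multipole method [9]. To our knowledge, the repeated construction and the algorithm for all of its inner barycenters are new.

Section 2 defines the estimator and proves its statistical properties. Section 3 presents the algorithm, and Section 4 concludes.

## 2. The Estimator

We first define a median for points of a ball, and then apply it to the directions of flats.

### 2.1. A Median for the Ball

Let $\mathbb B$ be the closed unit ball of a Euclidean space, and write
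$$[s,s']=1-\langle s,s'\rangle .$$
This expression is affine in each argument. For $c,s\in\mathbb B$ we have
$$\tfrac12[c,c]\le 1-|c|\le[c,s]\le2,\qquad |c-s|^2\le2[c,s]. \tag{1}$$

Consider a list $s_1,\dots,s_m\in\mathbb B$. A unit vector is *heavy* if it occurs at least $m/2$ times. If there is one heavy vector, it is the *median* of the list. If there are two, we speak of a *tie*, and the median is their midpoint. Otherwise the median is the minimizer, over the open ball, of
$$F(c)=\frac1m\sum_j\log[c,s_j]-\frac12\log[c,c].$$
The gradient of $F$ is
$$\nabla F(c)=\frac{c}{[c,c]}-\frac1m\sum_j\frac{s_j}{[c,s_j]}. \tag{2}$$

LEMMA 2.1. *If no vector is heavy, then $F$ has exactly one critical point $c$. It is the global minimizer, and the Hessian there is positive definite. With $\omega_j=[c,c]/[c,s_j]$, it is characterized by*
$$\frac1m\sum_j\omega_j=1,\qquad \frac1m\sum_j\omega_js_j=c. \tag{3}$$

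PROOF: Every unit vector $a$ has a neighborhood containing a fraction $f<1/2$ of the list. As $c\to a$, (1) gives $F(c)\ge(f-\frac12)\log[c,c]-O(1)\to\infty$. Hence a minimizer exists.

Parametrize the chord between distinct unit vectors $a,a'$ by
$$c(t)=\frac{e^ta+e^{-t}a'}{2\cosh t}.$$
This curve has speed at most 1, and $[c,c]=[a,a']/(2\cosh^2t)$. Therefore
$$F(c(t))=\frac1m\sum_j\log\bigl(e^t[a,s_j]+e^{-t}[a',s_j]\bigr)+\text{const},$$
and
$$\frac{d^2}{dt^2}F(c(t))=\frac1m\sum_j\frac{[a,s_j][a',s_j]}{\cosh^2t\,[c,s_j]^2}\ \ge\ \frac{[c,c]}{4m}\sum_j[a,s_j][a',s_j]. \tag{4}$$
The last sum vanishes only if every entry is $a$ or $a'$, in which case some vector is heavy. So $F$ is strictly convex in $t$ on every chord. This proves uniqueness and the assertion about the Hessian.

The second equation of (3) is $\nabla F(c)=0$. Taking its inner product with $c$ gives the first. □

In all cases the median lies in the convex hull of the list and commutes with orthogonal maps. The next lemma is the substitute for the fact that an interval containing a majority contains the ordinary median. We use it both for robustness and in the algorithm.

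LEMMA 2.2. *Let $\ell,\ell'$ be affine functions that are nonnegative on $\mathbb B$. If $\ell(s_j)\le\ell'(s_j)$ for $h>m/2$ indices $j$, then the median $c$ satisfies*
$$\ell(c)\le\frac{m}{2h-m}\,\ell'(c).$$

PROOF: Every heavy vector occurs among the $h$ entries, so the claim is immediate if there is one. Assume there is none. By (1), $\omega_j\le1+|c|<2$. Also,
$$|2c-\omega_js_j|^2\le4|c|^2-4\omega_j+4\omega_j[c,s_j]+\omega_j^2=(2-\omega_j)^2 .$$
Thus $2c=\omega_js_j+(2-\omega_j)s_j'$ for some $s_j'\in\mathbb B$, and hence $\omega_j\ell(s_j)\le2\ell(c)$. Use this bound for the $m-h$ exceptional indices and the hypothesis for the others. By (3),
$$m\ell(c)=\sum_j\omega_j\ell(s_j)\le\sum_j\omega_j\ell'(s_j)+2(m-h)\ell(c)=m\ell'(c)+2(m-h)\ell(c).$$
Rearranging gives the claim. □

### 2.2. Repeating the Median

Fix $1\le k<d$ and put $\alpha=d/(k(d-k))$. From now on, $\mathbb B$ is the unit ball of the traceless symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\alpha\operatorname{tr}XY$. Let $\Pi_U$ be the orthogonal projection onto a $k$-dimensional subspace $U$. Then
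$$\varphi(U)=\Pi_U-\tfrac kd I$$
is a unit vector. We have
$$[\varphi(U),\varphi(V)]=\alpha D(U,V)^2,\qquad\text{where } D(U,V)^2=k-\operatorname{tr}\Pi_U\Pi_V .$$
Here $D^2$ is the sum of the squared sines of the principal angles. For lines, $D$ is the sine of the angle between them.

Let $P$ be a multiset of $n$ points that is not contained in a $(k-1)$-flat. We define $s(\tau)\in\mathbb B$ for every affinely independent tuple $\tau$ of at most $k+1$ points of $P$.

- If $\tau$ has $k+1$ points, then $s(\tau)=\varphi(U)$, where $U$ is the direction of the affine hull $\operatorname{aff}\tau$.
- Otherwise $s(\tau)$ is the median of the values $s(\tau,p)$, over all $p\in P$ outside $\operatorname{aff}\tau$.

The *conformal repeated median* of $P$ is the matrix
$$S(P)=s(\emptyset)+\tfrac kdI .$$
It is a convex combination of projections of rank $k$.

The fitted direction is the span $V$ of $k$ eigenvectors belonging to the largest eigenvalues of $S(P)$. It is unique unless the $k$th and $(k+1)$st eigenvalues coincide. Some such exception is unavoidable, because no line is invariant under the rotations of a square.

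To position the flat, we project $P$ onto $V^\perp$ and take the geometric median, using the midpoint if the geometric medians form a segment. For hyperplanes this is an ordinary median. As in [14], the direction is the hard part, and we concentrate on $S(P)$.

THEOREM 2.3. *The conformal repeated median has the following properties.*

(a) *Under a map $x\mapsto\lambda Rx+v$, with $R$ orthogonal and $\lambda>0$, the matrix $S$ becomes $RSR^T$.*

(b) *$S$ is real analytic on the open set of configurations in which any $k+1$ points are affinely independent and every $k$-flat contains fewer than $(n+k)/2$ points.*

(c) *Suppose a $k$-flat with direction $U$ contains more than $(n+k)/2$ points of $P$, any $k+1$ of which are affinely independent. Then $S=\Pi_U$.*

(d) *Let $\gamma,\rho>0$. Suppose $H\subseteq P$ has diameter at most $\Delta$ and lies within distance $w$ of a $k$-flat with direction $U$. Suppose also that, for every flat of dimension less than $k$, at least $(\frac12+\gamma)n$ points of $H$ are at distance at least $\rho$ from it. Then, wherever the other points lie, every fitted direction $V$ satisfies*
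$$D(U,V)\le4k\,(2\gamma)^{-(k+1)/2}\Bigl(1+\frac\Delta\rho\Bigr)^{k-1}\frac w\rho .$$

For lines the bound in (d) is $2w/(\gamma\rho)$, in every dimension. The threshold in (c) cannot be lowered, since two $k$-flats can share $k$ of the points.

PROOF: (a) Conjugation by $R$ is an orthogonal map of $\mathbb B$.

(b) Each innermost list has $n-k$ entries, and each value occurs fewer than $(n-k)/2$ times. Its median is therefore interior, and so are the medians at all higher levels. Apply the analytic implicit function theorem and Lemma 2.1 at each level.

(c) Let $h$ be the number of the given points. Consider a tuple of $j\le k$ of them. Its list has at most $n-j$ entries. By downward induction on $j$, at least $h-j>(n-j)/2$ of these equal $\varphi(U)$. Hence the median is $\varphi(U)$.

(d) Call a tuple from $H$ *good* if each point after the first is at distance at least $\rho$ from the affine hull of its predecessors. For a good tuple $(p_0,\dots,p_k)$, let $f_1,\dots,f_k$ be the Gram–Schmidt orthonormalization of the vectors $p_j-p_0$. Put $a_j=\sum_{i\le j}|(I-\Pi_U)f_i|$. Then $a_0=0$ and
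$$a_j\le a_{j-1}+(2w+\Delta a_{j-1})/\rho .$$
So the direction $U'$ of the tuple satisfies
$$D(U,U')\le a_k\le\delta:=2k(1+\Delta/\rho)^{k-1}w/\rho .$$

Every shorter good tuple has at least $(\frac12+\gamma)n$ good extensions, in a list of length at most $n$. Apply Lemma 2.2 at each of the $k+1$ levels, with $\ell=[\varphi(U),\cdot\,]$ and $\ell'$ constant. This gives
$$k-\operatorname{tr}\Pi_US\le(2\gamma)^{-(k+1)}\delta^2 .$$
In the Frobenius norm, $\|S\|^2\le k$, so $\|\Pi_U-S\|^2\le2(k-\operatorname{tr}\Pi_US)$. Moreover, $\Pi_V$ is a rank-$k$ projection nearest to $S$. Hence
$$D(U,V)=\|\Pi_U-\Pi_V\|/\sqrt2\le\sqrt2\,\|\Pi_U-S\|\le2(2\gamma)^{-(k+1)/2}\delta. \qquad□$$

### 2.3. The Planar Case

For $d=2$ the estimator has more symmetry than its definition suggests. We regard $S$ as the shape of an ellipse, whose major axis gives the rotation-equivariant fit. The same ellipse gives a *regression line*, with slope $\sigma=S_{12}/S_{11}$ and with intercept the median of the values $y_i-\sigma x_i$.

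Call a set of $n$ distinct points a *cross* if two different lines each contain more than $n/2$ of them.

THEOREM 2.4. *Let $P$ consist of $n\ge4$ distinct points in the plane.*

(a) *If $P$ is not a cross, then $S(AP+v)$ is a positive multiple of $AS(P)A^T$ for every invertible $A$ and every $v$.*

(b) *If the $x$-coordinates are distinct, the slope and intercept of the regression line remain bounded under all replacements of fewer than $\lfloor n/2\rfloor$ points.*

(c) *If no three points are collinear, the condition number of $S$ remains bounded under all replacements of fewer than $(n-3)/2$ points.*

(d) *If the points are drawn independently from an elliptical density with scatter matrix $\Sigma$, then $S\to\Sigma/\operatorname{tr}\Sigma$ in probability as $n\to\infty$.*

The value $\lfloor n/2\rfloor/n$ in (b) is the upper bound on the breakdown point of regression-equivariant line estimators [19, Chapter 3].

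PROOF: Adding $I/2$ identifies $\mathbb B$ with the positive semidefinite matrices of trace 1. The unit vectors become the matrices of rank 1.

(a) We first exclude ties. A tie in an inner list means that two lines through one point each contain $(n-1)/2$ further points, so $P$ is a cross. A tie in the outer list requires $n$ to be even and some inner median to be a unit vector. Some line then contains at least $n/2+1$ points. All these points have the same inner median, so there is no tie.

The map $C\mapsto ACA^T/\operatorname{tr}(ACA^T)$ is a bijection of $\mathbb B$ that preserves rank, so it preserves heavy vectors. For an interior matrix $C$ we have $I-C=(\det C)C^{-1}$. Hence the bracket of $C$ with a list entry $S_j$ is
$$2\operatorname{tr}((I-C)S_j)=2\det C\cdot\operatorname{tr}(C^{-1}S_j).$$
Equations (3) become Tyler's equation,
$$C=\frac2m\sum_j\frac{S_j}{\operatorname{tr}(C^{-1}S_j)} .$$
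It is preserved when all the matrices are transformed by $X\mapsto AXA^T$, and when any one of them is rescaled. Thus the medians at both levels commute with the map.

(b) Let $K$ bound the absolute slopes determined by $P$, and suppose $t<\lfloor n/2\rfloor$ points are replaced. The inner list of a surviving point has at most $n-1$ entries. At least $n-1-t>(n-1)/2$ of them satisfy $S_{22}\le K^2S_{11}$. The surviving points also form a majority. Two applications of Lemma 2.2 give $S_{22}\le n^2K^2S_{11}$ for the estimate. So $S_{11}>0$ and $|\sigma|\le nK$. The intercept is then the median of numbers of which a majority are bounded.

(c) There is a constant $K$, depending on $P$, with the following property. For every $p\in P$ and every unit vector $\nu$, all but at most one of the unit directions $u$ from $p$ to the other points satisfy $K(\nu\cdot u)^2\ge1$. If $t<(n-3)/2$, then $n-2-t>(n-1)/2$. Two applications of Lemma 2.2, with $\ell=1$, give $1\le n^2K\,\nu^TS\nu$ for every $\nu$. Since $\operatorname{tr}S=1$, the claim follows.

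(d) The proof of Lemma 2.1 applies to any probability measure on $\mathbb B$ that gives every unit vector mass less than $1/2$. The median is weakly continuous at such a measure. Indeed, the functions $F$ converge uniformly on compact subsets of the open ball, so they eventually have a critical point in any given neighborhood of the limiting minimizer.

By (a), we may assume that the density is invariant under rotations about the origin. Let $c(p)$ be the median of the distribution of directions from $p$ to a random point. This distribution has no atoms, so $c(p)$ is interior. Conditioning on $p_1$ shows that $s(p_1)-c(p_1)\to0$ almost surely. By symmetry, the expected average of $|s(p_i)-c(p_i)|$ tends to zero. So the empirical distribution of the outer list converges weakly, in probability, to the law of $c(p_1)$. That law is invariant under rotations of the disk. Its median is therefore the center, which represents $I/2$. □

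## 3. The Algorithm

Throughout this section $d$ is fixed, and constants may depend on it. We write $M=L+b+\lceil\log_2n\rceil$.

THEOREM 3.1. *Let $P$ consist of $n$ points in $\mathbb R^d$ with $L$-bit integer coordinates, not all on one $(k-1)$-flat. A deterministic algorithm computes the entries of $S(P)$ to within $2^{-b}$ in $n^kM^{O(1)}$ bit operations.*

Each median is found by a search that inspects its list only through a small number of *probes*, which are essentially evaluations of (2). A probe can always be answered by summing over the list. This is affordable at every level except the innermost one. The algorithm has the following outline.

(1) For each affinely independent tuple $\tau$ of $k-1$ points, let $E=\operatorname{aff}\tau$ and do the following. (For lines there is only the empty tuple, and $E=\emptyset$.)

  (1a) Compute a net $\mathcal N\subseteq P\setminus E$ of constant size.

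  (1b) For each $q\in\mathcal N$, build a table of canonical subsets of $P$ and their moments.

  (1c) For each $p\in P\setminus E$, use the tables to test the list of $(\tau,p)$ for heavy vectors. If there are none, search for $s(\tau,p)$, answering the probes from the net and the tables. (At most one exceptional list is treated by direct summation.)

(2) Compute the medians at the remaining levels by direct summation.

We will show that step (1) takes $nM^{O(1)}$ time for each $\tau$. The next three subsections treat the search, the canonical subsets, and the probes.

### 3.1. Locating a Median

Let $0<\lambda\le1$. A list of length $m$ is *$\lambda$-regular* if

- it has no heavy vector,
- each entry has norm 1 or norm at most $1-\lambda$, and
- distinct unit entries satisfy $[s,s']\ge\lambda$.

For such a list, let $c^*$ be the median and put $\beta=\lambda/(4m)$.

LEMMA 3.2. *For a $\lambda$-regular list, $[c^*,c^*]\ge\beta$. Moreover, for $c$ in the open ball and $0<\varepsilon\le\beta/4$:*

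(a) *if $|c-c^*|\ge\varepsilon$, then $\langle\nabla F(c),c-c^*\rangle\ge\frac18\varepsilon\beta^3|c-c^*|$;*

(b) *if $|c-c^*|\le\varepsilon$, then $|\nabla F(c)|\le26\varepsilon/\beta^2$.*

PROOF: For any $a\in\mathbb B$, the entries with $[a,s]<\lambda/4$ are copies of a single unit vector. Indeed, interior entries have $[a,s]\ge\lambda$, and unit entries satisfy $[s,s']\le2[a,s]+2[a,s']$ by (1).

Taking $a=c^*$, we see that a strict majority of the entries satisfy $\lambda/4\le[c^*,s]$. Lemma 2.2 gives $\lambda/4\le m[c^*,c^*]$, which is the first claim. Consequently, points $c$ within distance $\beta/4$ of $c^*$ satisfy $[c,c]\ge\beta/2$.

(a) Let $a,a'$ be the ends of the chord through $c^*$ and $c$. The list contains an interior entry or three distinct unit entries. In either case some entry has both $[a,s]\ge\lambda/4$ and $[a',s]\ge\lambda/4$. By (4), within distance $\varepsilon$ of $c^*$ the second derivative in $t$ is at least $\beta\lambda^2/(128m)\ge\beta^3/8$. Since the speed is at most 1, the first derivative has grown to at least $\varepsilon\beta^3/8$ by the time we reach $c$. The derivative with respect to arc length is no smaller.

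(b) Differentiate (2) and use (1). Between $c^*$ and $c$, the Hessian has norm at most $16/\beta^2+2/\beta+8/\beta^2\le26/\beta^2$. □

A *probe of accuracy $\eta$* is given a rational point $c$ with $[c,c]\ge\beta/2$. It must return one of two answers:

- a rational vector within $\eta$ of $\nabla F(c)$, or
- a correct assertion that $[c,c^*]\ge2[c,c]$.

LEMMA 3.3. *Suppose that $m\le n$, that $\varepsilon\le\beta/4$, and that $\lambda,\varepsilon\ge2^{-O(M)}$. The median of a $\lambda$-regular list can be found to within $\varepsilon$ using $M^{O(1)}$ probes of accuracy $2^{-O(M)}$ and $M^{O(1)}$ further bit operations.*

PROOF: We use the central-cut ellipsoid method [10, Theorem 3.2.1] in the following form. Given $r>0$, it generates rational query points $c$. Suppose each is answered by a nonzero vector $g$ such that $\{x:\langle g,x-c\rangle\le0\}$ contains a fixed ball of radius $r$ inside $\mathbb B$. Then the number of queries and their bit lengths are polynomial in $\log(1/r)$. The work is polynomial in this quantity and in the lengths of the answers.

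Put
$$\varepsilon_1=\varepsilon\beta^5/1000,\qquad \eta=\varepsilon_1\beta^3/16,\qquad r=\varepsilon_1\eta\beta/7 .$$
We show that each query either lets us stop or has a valid answer for the ball of radius $r$ about $c^*$.

If $[c,c]<\beta/2$, then $|c|\ge|c^*|+\beta/4$, and we answer $g=c$. Otherwise we probe at $c$. If the probe asserts $[c,c^*]\ge2[c,c]$, then $\langle c,c^*-c\rangle\le-\beta/2$, and again we answer $g=c$.

Suppose the probe returns a vector $g$. If $|g|\le\varepsilon\beta^3/16$, then $|\nabla F(c)|<\varepsilon\beta^3/8$. By Lemma 3.2(a), $|c-c^*|<\varepsilon$, and we stop.

Otherwise Lemma 3.2(b) shows that $|c-c^*|>\varepsilon_1$. Part (a), applied with $\varepsilon_1$, then gives $\langle g,c-c^*\rangle\ge\varepsilon_1\eta$. By (1) and (2), $|g|\le7/\beta$. Hence $g$ is a valid answer. □

### 3.2. Canonical Subsets

For a flat $G$, let $|v|_G$ be the length of the component of $v$ orthogonal to $G$. Fix
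$$\theta=1/(96\,d\,2^d).$$
A set $X$ is *small for $G$* if
$$|x-y|_G\le\theta\operatorname{dist}(x,G)\qquad\text{for all }x,y\in X.$$
Such a set is either contained in $G$ or disjoint from it.

LEMMA 3.4. *Let $E$ be empty or a flat spanned by points of $P$. In $nM^{O(1)}$ time we can construct a family of labeled subsets of $P$, with each point in $O(M)$ of them, that has the following property. Given $p\in P\setminus E$, we can list in $M^{O(1)}$ time the labels of $O(M^2)$ members that partition $P$ and are small for $\operatorname{aff}(E,p)$.*

PROOF: We begin with a standard quadtree construction. Let $Z$ be a set of points with $O(L)$-bit rational coordinates, and let $\theta'>0$ be a constant. Use half-open dyadic cubes at $O(M)$ consecutive scales. At the largest scale $2^d$ cubes cover $Z$, and at the smallest no cube contains two distinct points of $Z$.

Given a set $Y$ of one or two query points, start with the largest cubes. Subdivide any cube whose diameter exceeds $\theta'$ times its distance from $Y$, unless it is of the smallest scale. Only $O(1)$ cubes are subdivided at each scale. We obtain $O(M)$ disjoint cubes covering $Z$, and points $z,z'\in Z$ in the same cube satisfy
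$$|z-z'|\le\theta'\operatorname{dist}(z,Y). \tag{5}$$
For $E=\emptyset$, take $Z=P$, $Y=\{p\}$, and $\theta'=\theta$.

Now let $E$ be nonempty. The points on $E$ form one member of the family. For any other point $x$, write its perpendicular displacement from $E$ as $r_xz_x$, where $r_x>0$ and $\|z_x\|_\infty=1$. These quantities are rational with $O(L)$ bits. Divide the range of $r_x$ into $O(M)$ intervals, each with endpoint ratio at most $1+\theta'$. A member of the family consists of the points with $r_x$ in a given interval and $z_x$ in a given dyadic cube. For a query $p$, list all combinations of an interval with a cube obtained from $Y=\{z_p,-z_p\}$.

It remains to check smallness. Let $G=\operatorname{aff}(E,p)$, and let $tz_p$ be the point of $\mathbb Rz_p$ nearest to $z_x$. Then
$$\bigl||t|-1\bigr|\le\|z_x-tz_p\|_\infty\le|z_x-tz_p|=|z_x|_G .$$
Hence $\operatorname{dist}(z_x,Y)\le(1+\sqrt d)|z_x|_G$. For $x,y$ in one listed member and $\theta'\le1$, (5) gives
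$$|x-y|_G\le|r_x-r_y|\,|z_x|_G+r_y|z_x-z_y|\le\theta'(3+2\sqrt d)\,r_x|z_x|_G .$$
Since $r_x|z_x|_G=\operatorname{dist}(x,G)$, it suffices to take $\theta'\le\theta/(3+2\sqrt d)$. □

We store the size and one representative of each nonempty member. This lets us count the points of $P$ on $\operatorname{aff}(E,p)$ exactly, in $M^{O(1)}$ time.

### 3.3. Answering the Probes

Fix $\tau$ and $E$ as in step (1). For $p\in P\setminus E$, let $G=\operatorname{aff}(E,p)$, which has dimension $k-1$. Write $\Pi_G$ for the projection onto its direction. The list defining $s(\tau,p)$ consists of the unit vectors
$$\varphi_x=\Pi_G+\frac{uu^T}{|u|^2}-\frac kdI,\qquad u=(I-\Pi_G)(x-p),$$
for $x\in P\setminus G$. We use the same formula for every $x\in\mathbb R^d\setminus G$. For $c$ in the open ball,
$$Q(x-p)=|u|^2\,[c,\varphi_x]$$
is a positive definite quadratic form in $u$. We regard $Q$ as a semidefinite form on $\mathbb R^d$.

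The next lemma shows that a table built for one point $q$ serves every $p$, provided that $c$ is close to the direction in which $p$ sees $q$.

LEMMA 3.5. *Fix $E$, a point $q\in P\setminus E$, and numbers $\beta,\eta\ge2^{-O(M)}$. After $nM^{O(1)}$ preprocessing, the following query takes $M^{O(1)}$ time. We are given $p\in P\setminus E$ with $q\notin G$, and a rational $c$ of length $M^{O(1)}$ satisfying*
$$\mu:=[c,c]\ge\beta/2,\qquad[c,\varphi_q]<4\mu .$$
*The answer is $\sum_{x\in P\setminus G}\varphi_x/[c,\varphi_x]$, with error at most $\eta$.*

PROOF: *Preprocessing.* Apply Lemma 3.4 to $E$ and to $\operatorname{aff}(E,q)$. Form all nonempty intersections $X$ of a member of the first family with a member of the second. Store them in a search tree indexed by pairs of labels. Their total size is $O(nM^2)$.

In each $X$, choose a point $x_0$. Then repeatedly choose a point $x_i\in X$ farthest from the affine hull of the earlier choices, until that hull contains $X$. Suppose the last choice is $x_j$. Every $x\in X$ has a unique expression
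$$x=x_0+\sum_{i=1}^jt_i(x)\,(x_i-x_0).$$
Comparing components along the $i$th Gram–Schmidt vector gives $|t_i|\le1+\sum_{l>i}|t_l|$. Hence $|t_i|\le2^d$.

Store the sum over $X$ of each monomial in $t_1,\dots,t_j$ of degree less than $J$. Here $J=O(M)$ is chosen below, and each summand is rounded to a sufficiently large multiple of $M$ binary places.

*The shape of $Q$.* For a unit vector $s$ we have $2[c,s]=|c-s|^2+\mu$ and $2[s,\varphi_q]=|s-\varphi_q|^2$. The hypothesis gives $|c-\varphi_q|^2<7\mu$. By the triangle inequality,
$$\tfrac1{16}\bigl(\mu+[s,\varphi_q]\bigr)\le[c,s]\le8\bigl(\mu+[s,\varphi_q]\bigr).$$
Let $G_q=\operatorname{aff}(G,q)$. Then $[\varphi_x,\varphi_q]=\alpha|x-p|_{G_q}^2/|x-p|_G^2$. Therefore, for every vector $v$,
$$\tfrac1{16}\bigl(\mu|v|_G^2+\alpha|v|_{G_q}^2\bigr)\le Q(v)\le8\bigl(\mu|v|_G^2+\alpha|v|_{G_q}^2\bigr). \tag{6}$$

Since $p\notin E$ and $q\notin G$, we also have $p\notin\operatorname{aff}(E,q)$. Query both families with $p$ and look up all pairs of listed labels. This partitions $P$ into $O(M^4)$ stored sets, each small for both $G$ and $G_q$. Discard those contained in $G$. By (6), each remaining set satisfies
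$$Q(x_i-x_0)\le128\,\theta^2Q(x_0-p), \tag{7}$$
whatever the value of $\mu$.

*Summation.* Each matrix entry of $\varphi_x/[c,\varphi_x]$ has the form $N(x-p)/Q(x-p)$, with $N$ a quadratic form. By (1), $|N|\le KQ$ for some $K=O(1/\beta)$. On a set $X$, write this ratio as a function $\psi(t)$ of the local coordinates.

Extend $N$ and $Q$ to complex vectors as polynomials, and let $\|\cdot\|$ be the Hermitian seminorm induced by $Q$. Put $v=x_0-p$ and $z=\sum_it_i(x_i-x_0)$. For complex $t$ with all $|t_i|\le2^{d+1}$, inequality (7) and the choice of $\theta$ give $\|z\|\le\|v\|/4$. Consequently,
$$|Q(v+z)|\ge\tfrac7{16}\|v\|^2,\qquad|N(v+z)|\le\tfrac{25}{16}K\|v\|^2 .$$
The second bound follows by diagonalizing $N$ with respect to $Q$. Thus $\psi$ is analytic and bounded by $4K$ on this polydisc.

The points of $X$ lie in the polydisc of half the radius. By Cauchy's estimate, the homogeneous part of degree $l$ of the Taylor series of $\psi$ is at most $4K2^{-l}$ in absolute value there. Truncating before degree $J$ therefore causes a total error of at most $8nK2^{-J}$ in each entry. A choice $J=O(M)$ makes this a small enough fraction of $\eta$.

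There are $M^{O(1)}$ Taylor coefficients, and division of power series yields them in $M^{O(1)}$ bit operations. We combine them with the stored moments, round, and add over the sets $X$. The coefficients are at most $4K$ in absolute value, so $O(M)$ binary places keep the total rounding error below $\eta/2$. □

We now use the net to show that no other probes require any summation.

PROOF OF THEOREM 3.1: *Precision.* We represent every unit value $s(\tau)$ exactly, and every interior value approximately. A unit value comes from a flat spanned by data points, so it has rational entries of $O(L)$ bits. Distinct unit values therefore have bracket at least $2^{-O(L)}$.

The midpoint $c$ of a tie between $a$ and $a'$ has $[c,c]=[a,a']/2$. The other interior values are bounded away from the sphere by Lemma 3.2. Induction over the $k+1$ levels shows that every list without a heavy vector is $\lambda$-regular, for a known $\lambda\ge2^{-O(M)}$.

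A probe of accuracy $\eta$ can be answered by direct summation of (2) if the entries are known to within a small constant times $\eta\beta^2$. Since the number of levels is constant, accuracy $2^{-O(M)}$ suffices throughout. Heavy vectors in an explicit list are found by sorting its unit entries. The lists in step (2) have total length $O(n^k)$. By Lemma 3.3, that step takes $n^kM^{O(1)}$ time.

*The net.* Fix $E$ and put $n_E=|P\setminus E|$. For points in a space of fixed dimension, one can compute deterministically, in linear time, a constant-size subset that meets every open halfspace containing at least one eighth of the points [13]. Apply this to $P\setminus E$, lifted by the monomials of degree at most 2. The resulting net $\mathcal N$ meets every set
$$\{x\in P\setminus G:\ [c,\varphi_x]<t\} \tag{8}$$
that has at least $n_E/8$ points. This holds for all $p$, $c$, and $t$, because (8) is defined by the quadratic inequality $|u|^2(t-[c,\varphi_x])>0$. We build the table of Lemma 3.5 for each $q\in\mathcal N$.

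*The exceptional list.* The flats $G=\operatorname{aff}(E,p)$ partition $P\setminus E$, and $s(\tau,p)$ depends only on $G$. At most one of them contains more than half of $P\setminus E$. We recognize it by counting and treat it once by direct summation. Every other list has length $m\ge n_E/2$. For those lists, $\mathcal N$ meets each set (8) with at least $m/4$ points.

*Heavy vectors.* The points giving one value $\varphi_x$ form a set (8), with $c=\varphi_x$ and $t$ sufficiently small. So every heavy vector equals $\varphi_q$ for some $q\in\mathcal N\setminus G$. The multiplicity of $\varphi_q$ is $|P\cap G_q|-|P\cap G|$, and we obtain it exactly from Lemma 3.4.

*Probes.* Suppose there is no heavy vector, and consider a probe at $c$. Put $\mu=[c,c]$.

If some $q\in\mathcal N\setminus G$ has $[c,\varphi_q]<4\mu$, then Lemma 3.5 and (2) give the approximate gradient.

Otherwise the set (8) with $t=4\mu$ misses the net, so it has fewer than $m/4$ points. More than $3m/4$ entries then satisfy $4\mu\le[c,\varphi_x]$. Lemma 2.2, with $\ell=4\mu$ and $\ell'=[c,\cdot\,]$, gives $4\mu\le2[c,c^*]$. This is exactly the assertion that a probe is allowed to return.

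Each probe thus takes $M^{O(1)}$ time, and by Lemma 3.3 so does each nonexceptional median $s(\tau,p)$. Step (1) takes $nM^{O(1)}$ time for each of at most $n^{k-1}$ tuples $\tau$. □

## 4. Conclusions

We have shown that the repeated median can be freed from its coordinate axes while keeping its robustness and, up to precision-dependent and logarithmic factors, its running time. The main features of the estimator are these:

- It is defined without a coordinate frame or a tuning constant, and it commutes with all similarities. For distinct planar points other than a cross, it commutes with all affine maps.
- It has the exact fit property at the optimal threshold, and its planar regression line has the optimal breakdown point.
- Its matrix is analytic in the data under the conditions of Theorem 2.3(b).
- In fixed dimension, $b$ bits of the matrix can be computed deterministically from $L$-bit integer input. The time is $nM^{O(1)}$ for lines and $n^{d-1}M^{O(1)}$ for hyperplanes, where $M=L+b+\lceil\log_2n\rceil$.

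Unlike the algorithms of [14], ours is numerical, and its cost depends on the length of the coordinates. We have not tried to reduce the exponent of $M$, and we make no claim about practical speed.

Several questions remain. One is whether the dependence on $L$ can be removed on a real RAM. Another is whether a smooth estimator with the properties in Theorem 2.3 can be computed in near-linear time for $k\ge2$. We have also not determined the limiting distribution or the Gaussian efficiency of the estimator.
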